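\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\partition}{\mathfrak{p}}
\newcommand{\oraclerisk}{\mathcal{R}^*}
\newcommand{\qmin}{q_{\min}}
\newcommand{\avg}{\bar y_{\cell}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{One leaf at a time: a short proof of the generalization lower bound
for decision trees fitted to additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

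\begin{document}
\maketitle

\begin{abstract}
A regression tree predicts by averaging the responses in each leaf, and so
cannot share information between leaves. Tan, Agarwal and Yu quantified the
cost. On an additive model with $s$ nonconstant $C^1$ components, an honest
axis-aligned tree has squared error of order at least $n^{-2/(s+2)}$, even if an
oracle chooses its partition. Their proof bounds the number of leaves in terms
of the total bias by a covering argument, and then optimizes the resulting
trade-off. We show that the leaves need not be counted. One application of the
arithmetic--geometric mean inequality shows that every leaf, whatever its size
and shape, already contributes its share of the bound. The proof is
self-contained and takes about a page. It gives the theorem under the original
hypotheses, for every sample size, and with the stated constant.
\end{abstract}

\section{Introduction}

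Regression trees go back to \citet{morgan1963}, and became a standard tool with
the CART algorithm of \citet{breiman1984}. A tree cuts the covariate space into
boxes and fits one number to each. Small trees are valued because a person can
read them, and large ones because they can be combined into accurate ensembles
such as random forests \citep{breiman2001}.

Additive models have been a main testing ground for the theory of these methods.
\citet{scornet2015} proved consistency for such models, and
\citet{klusowski2024} did so in high dimensions. Consistency leaves open how
efficiently the data are used. An additive model with a fixed number $s$ of $C^1$
components can be estimated with squared error of order $n^{-2/3}$
\citep[see][]{raskutti2012}. \citet{tan2022} showed that a single honest tree
cannot do better than $n^{-2/(s+2)}$, so that it gains nothing in rate from
additivity.

Their proof is global.\footnote{All result numbers from \citet{tan2022}, and all
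comments on its constants, refer to the arXiv version of October 2021.} It begins
with a bias-variance decomposition for the whole tree. After a change of measure,
Markov's inequality selects a family of leaves whose bias is at most twice the
average. A constrained optimization problem, solved through its KKT conditions,
bounds the volume of each selected leaf. A covering argument turns this into a
lower bound on the number of leaves, and a second optimization balances that
number against the total bias. We know of no other proof of the theorem.

\subsection{Main contributions}

We give a direct proof of the main theorem of \citet{tan2022}, their Theorem~5.1,
which is Theorem~\ref{thm:main} below. The idea is to balance bias against
variance \emph{inside each leaf, before summing}. Per unit volume, a leaf with
side lengths $l_j$ has squared bias at least a multiple of the sum of $l_j^2$
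over the $s$ relevant coordinates. Its variance is at least a multiple of
$1/(n\prod_j l_j)$. If we write the variance as two equal halves, we have $s+2$
terms, and the relevant side lengths cancel from their product. The
arithmetic--geometric mean (AM--GM) inequality then gives the theorem. The
selection of leaves, the KKT conditions, the covering argument and the final
optimization are all unnecessary.

The two estimates that enter this inequality are proved from scratch in
Section~\ref{sec:leaf}, in a few lines each. Their underlying ideas, a
Cauchy--Schwarz bound for the reciprocal of the leaf count and a mean value
argument for the bias, appear in Proposition~A.1 and Lemma~C.2 of
\citet{tan2022}. Our contribution is the way they are combined. As a by-product
we confirm the constant in the theorem, whose original derivation passes through
two inequalities with incorrect constants (see Section~\ref{sec:leaf}).

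\subsection{Other related work}

Apart from \citet{tan2022}, the closest arguments come from approximation theory.
\citet{cohen2011} and \citet{babenko2011} study approximation on rectangular
partitions by first optimizing the shape of a box of given volume. The use of
AM--GM on side lengths is familiar there; see the proof of Proposition~2.7 of
\citet{babenko2011}. Their lower bound then sums over boxes with H\"older's
inequality. It is asymptotic, restricts the diameters of the boxes, and involves
no noise. Charging each leaf its error plus a fixed fee is the viewpoint of
cost-complexity pruning \citep{breiman1984}.

Lower bounds for particular random partitions are given by \citet{arlot2014},
\citet{mourtada2020} and \citet{oreilly2024}. The theorem proved here covers all
permissible partitions at once. More recently, \citet{xu2026} obtained oracle
inequalities for empirically optimal trees, and \citet{vu2026} discussed the
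bound of \citet{tan2022} in connection with rates for ensembles.

\section{Preliminaries}\label{sec:prelim}

We keep the setting of \citet{tan2022}. The data
$(\bx^{(1)},y^{(1)}),\ldots,(\bx^{(n)},y^{(n)})$ are independent copies of a pair
$(\bx,y)$ satisfying
\begin{equation}\label{eq:model}
  y=f(\bx)+\epsilon,\qquad \bx\sim\nu,\qquad
  \E\{\epsilon\mid\bx\}=0,\qquad \E\{\epsilon^2\mid\bx\}=\sigma^2 .
\end{equation}
Unless stated otherwise, $\nu$ has a density $q$ with respect to Lebesgue measure
$\mu$ on $[0,1]^d$, and
\begin{equation}\label{eq:additive}
  f(\bx)=\sum_{j=1}^d\phi_j(x_j),\qquad \phi_j\in C^1([0,1]).
\end{equation}
The coordinates of $\bx$ may be dependent. We fix intervals
$I_1,\ldots,I_d\subset[0,1]$ and write
\[
  \K=I_1\times\cdots\times I_d,\qquad \qmin=\inf_{\bx\in\K}q(\bx).
\]

A \emph{cell} is a product of $d$ subintervals of $[0,1]$. A \emph{partition}
$\partition$ is a finite family of cells, called its \emph{leaves}, that cover
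the cube and have disjoint interiors. Leaves overlap only in sets that are null
for both $\mu$ and $\nu$. The partition is \emph{permissible} if
$\nu(\cell)\ge1/n$ for every leaf $\cell$.

Let $N(\cell)$ be the number of sample points in $\cell$, and let $\avg$ be the
average of their responses, with $\avg=0$ if $N(\cell)=0$. The tree estimator
$\hat f_\partition$ equals $\avg$ on each leaf $\cell$. The quantity to be
bounded is the \emph{oracle expected risk}
\[
  \oraclerisk(f,\nu,n)=\inf_{\partition\ \text{permissible}}
  \E\int(\hat f_\partition-f)^2\,d\nu .
\]
The partition may depend on $f$, $\nu$, $\sigma$ and $n$, but not on the sample.
By conditioning, a lower bound on $\oraclerisk$ applies to \emph{honest} trees
\citep{athey2016}, in which a permissible partition is learned from independent
data.

\section{A bias-variance bound for a single leaf}\label{sec:leaf}

The expected risk of $\hat f_\partition$ is $\sum_{\cell\in\partition}r(\cell)$,
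where
\begin{equation}\label{eq:split}
  r(\cell)\coloneqq\E\int_\cell(\avg-f)^2\,d\nu
  =\int_\cell(f-\E\avg)^2\,d\nu+\nu(\cell)\Var\{\avg\}.
\end{equation}
We bound the two terms in turn. The first bound holds for every constant, so we
never need to compute $\E\avg$.

\begin{lemma}[Bias of a constant fit]\label{lem:bias}
Suppose $|\phi_j'|\ge\beta_j\ge0$ on $I_j$ for $j=1,\ldots,d$. Let $\B\subset\K$
be a cell with side lengths $l_1,\ldots,l_d>0$. For every real $c$,
\[
  \int_\B(f-c)^2\,d\nu\ \ge\ \mu(\B)\,\frac{\qmin}{12}\sum_{j=1}^d\beta_j^2l_j^2 .
\]
\end{lemma}

\begin{proof}
Let $\bu,\bu'$ be independent and uniform on $\B$. Since $q\ge\qmin$ on $\B$, the
integral is at least $\qmin\,\mu(\B)\Var\{f(\bu)\}$. The coordinates of $\bu$ are
independent, so by the mean value theorem,
\[
  \Var\{f(\bu)\}=\frac12\sum_{j=1}^d\E\{(\phi_j(u_j)-\phi_j(u_j'))^2\}
  \ge\frac12\sum_{j=1}^d\beta_j^2\,\E\{(u_j-u_j')^2\}
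  =\frac1{12}\sum_{j=1}^d\beta_j^2l_j^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Variance of a leaf average]\label{lem:variance}
If $\nu(\cell)\ge1/n$, then
\[
  \nu(\cell)\Var\{\avg\}\ \ge\ (1-e^{-1})^2\,\frac{\sigma^2}{n}
  \ \ge\ \frac{\sigma^2}{4n}.
\]
\end{lemma}

\begin{proof}
Write $N=N(\cell)$. Let $W=1/N$ if $N>0$, and $W=0$ otherwise. Given all the
covariates, $\avg$ has variance $\sigma^2W$, so $\Var\{\avg\}\ge\sigma^2\,\E W$.
Since $\P\{N=0\}=(1-\nu(\cell))^n\le e^{-1}$, the Cauchy--Schwarz inequality gives
\[
  n\nu(\cell)\,\E W=\E N\cdot\E W\ge\bigl(\E\sqrt{NW}\bigr)^2
  =\P\{N>0\}^2\ge(1-e^{-1})^2 .\qedhere
\]
\end{proof}

A reader comparing with \citet{tan2022} will find $1/6$ in place of $1/12$ in
their Lemma~C.2, and $\sigma^2/(2n)$ per leaf in their Theorem~3.1. Both constants
are too large. For the first, $f(\bx)=x_1$ has variance $1/12$ on the unit cube.
For the second, take $f=0$ and $n$ leaves of mass $1/n$. The expected risk is then
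$\sigma^2\,\E W$, which tends to
$\sigma^2e^{-1}\sum_{k\ge1}1/(k\cdot k!)\approx0.485\,\sigma^2<\sigma^2/2$.
Neither slip affects their rate. The next section shows that their final constant
is valid as well.

\section{Results for additive models}\label{sec:results}

\begin{theorem}[Lower bound for additive models; Theorem 5.1 of
\citealp{tan2022}]\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:additive}. Let $S$ be a set of $s$
coordinates such that $|\phi_j'|\ge\beta_0>0$ on $I_j$ for each $j\in S$. Then for
every $n\ge1$,
\begin{equation}\label{eq:main}
  \oraclerisk(f,\nu,n)\ \ge\ s\,\mu(\K)
  \left(\frac{\beta_0^2\qmin}{12}\right)^{s/(s+2)}
  \left(\frac{\sigma^2}{4n}\right)^{2/(s+2)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $a=\beta_0^2\qmin/12$ and $b=\sigma^2/(4n)$. Let $\cell$ be a leaf of a
permissible partition, and suppose that $v=\mu(\cell\cap\K)$ is positive. The set
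$\cell\cap\K$ is a cell. Its side lengths $l_j$ are at most $1$, so
$v\le\prod_{j\in S}l_j$. Restrict the bias integral in \eqref{eq:split} to
$\cell\cap\K$ and apply Lemmas~\ref{lem:bias} and~\ref{lem:variance}, with
$\beta_j=\beta_0$ for $j\in S$ and $\beta_j=0$ otherwise. By AM--GM for $s+2$
numbers,
\[
  \frac{r(\cell)}{v}
  \ \ge\ \sum_{j\in S}a\,l_j^2+\frac{b}{2v}+\frac{b}{2v}
  \ \ge\ (s+2)\left(\frac{a^sb^2\prod_{j\in S}l_j^2}{4v^2}\right)^{1/(s+2)}
  \ \ge\ (s+2)\left(\frac{a^sb^2}{4}\right)^{1/(s+2)}.
\]
From $e^{-t}\ge1-t$ we get $(s+2)\,4^{-1/(s+2)}\ge s+2-\ln4>s$. Hence
\[
  r(\cell)\ \ge\ s\,(a^sb^2)^{1/(s+2)}\,\mu(\cell\cap\K),
\]
which also holds trivially when $v=0$. Summing over the leaves gives
\eqref{eq:main}.
\end{proof}

This completes the proof of the main result. We add three remarks. First, the
argument gives \eqref{eq:main} with the leading factor $s$ raised to $s+2-\ln4$.

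Second, additivity was used only in Lemma~\ref{lem:bias}, and it can be dropped.
Let $f$ be any bounded measurable function that is $C^1$ on $\K$, with
$|\partial_jf|\ge\beta_j$ there. If $\beta_j>0$, then $\partial_jf$ has constant
sign on $\K$. In the notation of that lemma, let $\bu^{[j]}$ be $\bu$ with $u_j$
replaced by $u_j'$. The mean value theorem gives
\[
  |\Cov\{f(\bu),u_j\}|
  =\tfrac12\bigl|\E\{(f(\bu)-f(\bu^{[j]}))(u_j-u_j')\}\bigr|
  \ge\beta_j\Var\{u_j\}.
\]
The centered coordinates of $\bu$ are orthogonal, so Bessel's inequality yields
$\Var\{f(\bu)\}\ge\sum_j\beta_j^2l_j^2/12$, as before. Variance bounds of this
kind are classical \citep{cacoullos1982}.

Third, \citet{tan2022} also state a version of the theorem for unequal slopes.
It too holds leaf by leaf, with the stated constants, as we show in
Appendix~\ref{app:general}. For completeness, Appendix~\ref{app:companions} checks
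that the exponent in \eqref{eq:main} is sharp and derives their explicit bound for
Boolean covariates. We do not revisit their other rate-distortion bounds, on
which the main theorem does not depend.

\section{Discussion}

The lower bound is local. No arrangement of the leaves can avoid it, because no
single permissible leaf does. The proof also shows where the exponent comes from.
Of the $s+2$ terms in the AM--GM inequality, $s$ measure bias and two carry the
factor $1/n$.

An estimator can therefore escape the bound only by escaping one of the two
lemmas. Oblique cells or nonconstant fits fall outside Lemma~\ref{lem:bias}.
Pooling responses across leaves, as in the shrinkage proposed by \citet{tan2022},
falls outside Lemma~\ref{lem:variance}. Like the original argument, ours needs the
partition to be independent of the data being averaged, and it makes no claim
about trees that are not honest.

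\begin{thebibliography}{99}

\bibitem[Arlot and Genuer(2014)]{arlot2014}
S.~Arlot and R.~Genuer. Analysis of purely random forests bias.
arXiv:1407.3939, 2014.

\bibitem[Athey and Imbens(2016)]{athey2016}
S.~Athey and G.~Imbens. Recursive partitioning for heterogeneous causal effects.
\emph{Proceedings of the National Academy of Sciences}, 113:7353--7360, 2016.

\bibitem[Babenko et~al.(2011)]{babenko2011}
Y.~Babenko, T.~Leskevich, and J.-M. Mirebeau. Sharp asymptotics of the $L_p$
approximation error for interpolation on block partitions. arXiv:1101.1776, 2011.

\bibitem[Breiman(2001)]{breiman2001}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem[Breiman et~al.(1984)]{breiman1984}
L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone.
\emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[Cacoullos(1982)]{cacoullos1982}
T.~Cacoullos. On upper and lower bounds for the variance of a function of a random
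variable. \emph{Annals of Probability}, 10:799--809, 1982.

\bibitem[Cohen and Mirebeau(2011)]{cohen2011}
A.~Cohen and J.-M. Mirebeau. Adaptive and anisotropic piecewise polynomial
approximation. arXiv:1101.1587, 2011.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Klusowski and Tian(2024)]{klusowski2024}
J.~M. Klusowski and P.~M. Tian. Large scale prediction with decision trees.
\emph{Journal of the American Statistical Association}, 2024. arXiv:2104.13881.

\bibitem[Morgan and Sonquist(1963)]{morgan1963}
J.~N. Morgan and J.~A. Sonquist. Problems in the analysis of survey data, and a
proposal. \emph{Journal of the American Statistical Association}, 58:415--434, 1963.

\bibitem[Mourtada et~al.(2020)]{mourtada2020}
J.~Mourtada, S.~Ga\"iffas, and E.~Scornet. Minimax optimal rates for Mondrian trees
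and forests. \emph{Annals of Statistics}, 2020. arXiv:1803.05784.

\bibitem[O'Reilly(2024)]{oreilly2024}
E.~O'Reilly. Statistical advantages of oblique randomized decision trees and
forests. arXiv:2407.02458, 2024.

\bibitem[Raskutti et~al.(2012)]{raskutti2012}
G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax-optimal rates for sparse additive
models over kernel classes via convex programming.
\emph{Journal of Machine Learning Research}, 13:389--427, 2012.

\bibitem[Scornet et~al.(2015)]{scornet2015}
E.~Scornet, G.~Biau, and J.-P. Vert. Consistency of random forests.
\emph{Annals of Statistics}, 43:1716--1741, 2015.

\bibitem[Tan et~al.(2022)]{tan2022}
Y.~S. Tan, A.~Agarwal, and B.~Yu. A cautionary tale on fitting decision trees to
data from additive models: generalization lower bounds. In \emph{AISTATS},
PMLR 151:9663--9685, 2022. arXiv:2110.09626.

\bibitem[Vu and Watson(2026)]{vu2026}
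B.~D. Vu and D.~S. Watson. Minimax rates and spectral distillation for tree
ensembles. arXiv:2605.11841, 2026.

\bibitem[Xu et~al.(2026)]{xu2026}
Z.~Xu, S.~Ghosh, and Y.~S. Tan. On the statistical optimality of optimal decision
trees. arXiv:2603.05340, 2026.

\end{thebibliography}

\appendix

\section{Proof for unequal slopes}\label{app:general}

\begin{theorem}[Lower bound with unequal slopes; Theorem C.1 of
\citealp{tan2022}]\label{thm:general}
Assume \eqref{eq:model} and \eqref{eq:additive}, with $\qmin\,\mu(\K)>0$ and
$|\phi_j'|\ge\beta_j\ge0$ on $I_j$ for each $j$. Let
$g(\alpha)=\sum_j\min(\alpha,\beta_j)^2$, which is continuous and strictly
increasing on $[0,\max_j\beta_j]$. For $D>0$, let $\alpha_D$ be the solution of
$g(\alpha)=12D/(\qmin\,\mu(\K))$ in this interval, or $\infty$ if there is none.
Then
\[
  \oraclerisk(f,\nu,n)\ \ge\ \Lambda\coloneqq\inf_{D>0}
  \Biggl\{D+\frac{\mu(\K)\sigma^2}{4n}
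  \prod_{j\colon\beta_j\ge\alpha_D}\frac{\beta_j}{\alpha_D}\Biggr\}.
\]
\end{theorem}

\begin{proof}
Take $\cell$, $v>0$ and $l_j$ as in the proof of Theorem~\ref{thm:main}. It
suffices to show that $\mu(\K)\,r(\cell)/v\ge\Lambda$, since the volumes $v$ sum to
$\mu(\K)$. The two lemmas give
\[
  \mu(\K)\,\frac{r(\cell)}{v}\ \ge\ D+\frac{\mu(\K)\sigma^2}{4n}\cdot\frac1v,
  \qquad\text{where}\quad D=\frac{\qmin\,\mu(\K)}{12}\sum_j\beta_j^2l_j^2 .
\]
If every $\beta_j$ is zero, then $\Lambda=\mu(\K)\sigma^2/(4n)$ and we are done
because $v\le1$. Otherwise $0<\sum_j\beta_j^2l_j^2\le\sum_j\beta_j^2$, so
$\alpha=\alpha_D$ is positive and finite, and $g(\alpha)=\sum_j\beta_j^2l_j^2$. Put
$w_j=\max(1,\beta_j/\alpha)$. It remains to show that $1/v\ge\prod_jw_j$. For each
$j$,
\[
  \alpha^2(w_j^2l_j^2-1)\ \le\ \beta_j^2l_j^2-\min(\alpha,\beta_j)^2 .
\]
This is an equality if $\beta_j\ge\alpha$, and follows from $l_j\le1$ if
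$\beta_j<\alpha$. The right-hand sides sum to zero, so $\sum_jw_j^2l_j^2\le d$. By
AM--GM, $v\prod_jw_j=\prod_jw_jl_j\le1$.
\end{proof}

\section{Proofs of two companion results}\label{app:companions}

The first result is the standard upper bound for a regular grid
\citep[Chapter~4]{gyorfi2002}; compare Proposition~5.2 of \citet{tan2022}.

\begin{proposition}[Sharpness of the exponent]
Suppose that $f(\bx)=\sum_{j\in S}\phi_j(x_j)$ with $|S|=s$ and
$\phi_j\in C^1([0,1])$, and that $q$ is bounded away from zero on the cube. Then
$\oraclerisk(f,\nu,n)=O(n^{-2/(s+2)})$.
\end{proposition}

\begin{proof}
Cut each coordinate in $S$ into $k=\lceil n^{1/(s+2)}\rceil$ equal intervals. For
large $n$ the resulting $k^s$ cells form a permissible partition. For one such
cell $\cell$, let $p=\nu(\cell)$, and let $m$ and $V$ be the mean and variance of
$f(\bx)$ given $\bx\in\cell$. With $N$ and $W$ as in Lemma~\ref{lem:variance},
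conditioning on $N$ gives
\[
  r(\cell)=pV+p(V+\sigma^2)\,\E W+p\,m^2\,\P\{N=0\}.
\]
Both $W$ and $\mathbf 1\{N=0\}$ are at most $2/(N+1)$, and
$\E\{1/(N+1)\}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{np}$. Hence
$r(\cell)\le pV+2(\|f\|_\infty^2+\sigma^2)/n$. Since $V=O(k^{-2})$ uniformly over
the cells, the total is $O(k^{-2}+k^s/n)$.
\end{proof}

For the second result the covariate space is $\{0,1\}^d$, and the leaves are
disjoint subcubes. Equation~\eqref{eq:split} and Lemma~\ref{lem:variance} use no
geometry, so they still apply. Let $H$ denote binary entropy in bits.

\begin{proposition}[Boolean covariates; Theorem 5.3 of \citealp{tan2022}]
Assume \eqref{eq:model} with $\sigma>0$ and independent $\mathrm{Ber}(\pi)$
covariates. Let $f$ be linear, with $s\ge2$ coefficients of absolute value at least
$\beta_0>0$. Then
\[
  \oraclerisk(f,\nu,n)\ \ge\ \frac{s\beta_0^2}{2}
  \Biggl(1-\biggl(\frac{2e^sn\beta_0^2}{2^{sH(\pi)}\sigma^2}\biggr)^{1/(s-1)}\Biggr).
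\]
\end{proposition}

\begin{proof}
We may assume that the right-hand side is positive. Since $H(\pi)\le1$ and
$e^t\ge et$, this forces
$\sigma^2/n>2\beta_0^2(e/2)^s\ge2e\ln(e/2)\,s\beta_0^2>\frac32s\beta_0^2$. As
$(1-e^{-1})^2>\frac13$, Lemma~\ref{lem:variance} shows that the variance term of
any one leaf already exceeds $s\beta_0^2/2$.
\end{proof}

\end{document}
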